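# The Four Rates of Competitive Testing under Level-Set Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether two distributions are equal, given that the level sets of their likelihood ratio lie in a known family of sets. Monotone, unimodal and monotone single-index ratios are examples. Suppose that a genie who knows both distributions can tell them apart with $n$ samples. We show that for every nontrivial family and all large $n$, the number of samples needed without this knowledge, in the worst case over such pairs, is $\Theta(n)$, $\Theta(n\sqrt{\log n})$, $\Theta(n\log n)$, or infinite. The constants may depend on the family. The rate is determined by whether the family's size, star number and VC dimension are finite, and it is unchanged if one of the two distributions is revealed. We also determine the optimal dependence on the error probability.

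## 1 INTRODUCTION

When two groups are compared, we often know how they could differ before we know whether they do. If a pollutant causes a disease, the ratio of cases to controls should rise with exposure. If a risk is tied to a stage of life, the ratio should peak at some age. If several measurements act through a single score, it should increase along some unknown direction.

Each of these assumptions restricts the level sets of a likelihood ratio. We measure the value of such an assumption by comparison with a genie who knows both distributions. For monotone densities tested against the uniform one, (Acharya et al., 2013) showed that matching an $n$-sample genie takes $\Theta(n\sqrt{\log n})$ samples. We answer the same question for every constraint on level sets, and find that only four answers are possible.

Let $\mathcal A$ be a family of measurable subsets of a space $\mathcal X$ that contains $\emptyset$, $\mathcal X$ and at least one other set. We identify distributions with their densities. A pair $(p,q)$ is *$\mathcal A$-shaped* if for every $t\ge0$, the set $\{p>tq\}$ agrees with a member of $\mathcal A$ up to a $(p+q)$-null set.

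The genie knows $p$ and $q$, sees samples from one of them, and must say which. Let $N^*(p,q)$ be the least number of samples with which it errs with probability at most $1/3$ in both cases.

A *test* knows only $\mathcal A$. It receives $N$ samples from each of $p$ and $q$, may randomize, and outputs `same` or `diff`. Let $N_{\mathcal A}(n,\delta)$ be the least $N$ for which some test, with probability at least $1-\delta$, outputs

- `same` whenever $p=q$, and
- `diff` whenever $(p,q)$ is $\mathcal A$-shaped and $N^*(p,q)\le n$.

Let $N^{\rm id}_{\mathcal A}(n,\delta)$ be the least $N$ that suffices for every $q$ when the test may also depend on $q$. Then $N^{\rm id}_{\mathcal A}\le N_{\mathcal A}$.

**Example 1.** *Let $\mathcal A$ consist of the half-lines of $\mathbb R$, in both directions. Every pair with monotone $p/q$ is $\mathcal A$-shaped. If $q$ is uniform on $[0,1)$, a small level set must touch an endpoint. The difference between $p$ and $q$ can be spread over about $\log n$ scales, but at each scale there are only two places to look. This leads to the factor $\sqrt{\log n}$ above.*

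**Example 2.** *Let $\mathcal A$ consist of the intervals, so that $p/q$ is unimodal. Let $q$ be uniform on $[0,1)$, cut the range into $n$ equal cells, and let $p$ roughly double the mass of one cell. The genie watches that cell and needs $\mathcal O(n)$ samples. A test must allow for the fullest of $n$ cells, and needs $\Omega(n\log n)$.*

The *VC dimension* $V$ of $\mathcal A$ is the largest size of a finite set on which $\mathcal A$ cuts out every subset. It equals two in both examples, so a second parameter is needed. Let $\bar{\mathcal A}$ consist of the members of $\mathcal A$ and their complements. A *star* of size $m$ consists of points $x_1,\dots,x_m$ and sets $A_1,\dots,A_m\in\bar{\mathcal A}$ such that
$$x_i\in A_j\iff i=j.$$
The *star number* $s$ is the supremum of the sizes of stars. Always $1\le V\le s\le\infty$. Half-lines have $s=2$, and intervals have $s=\infty$.

Throughout, $0<\delta\le1/3$ and $\kappa\stackrel{\rm def}{=}\log(1/\delta)>1$.

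**Theorem 3.** *There is a universal $n_0$ such that for every $\mathcal A$, every $n\ge n_0$ and every $\delta$, both $N_{\mathcal A}(n,\delta)$ and $N^{\rm id}_{\mathcal A}(n,\delta)$ are*
$$
\begin{cases}
\Theta(n\kappa) & \text{if } \mathcal A \text{ is finite},\\
\Theta\big(n(\kappa+\sqrt{\kappa\log n})\big) & \text{if } \mathcal A \text{ is infinite and } s<\infty,\\
\Theta\big(n(\kappa+\log n)\big) & \text{if } s=\infty \text{ and } V<\infty,\\
\infty & \text{if } V=\infty.
\end{cases}
$$
*The constants in the lower bounds are universal. Those in the three upper bounds depend only on $|\mathcal A|$, $s$ and $V$, respectively.*

So at constant error, no level-set constraint costs a factor $\log\log n$, $\log^2n$ or $n^{0.01}$ over the genie. Our upper bound is linear in $V$ in the third case, which gives tight results for several standard constraints.

**Corollary 4.** *Let $\delta=1/3$ and $n\ge n_0$. Both sample complexities are as follows.*

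1. *For half-lines they are $\Theta(n\sqrt{\log n})$. For the up-sets of a countably infinite partial order they are $\Theta(n\sqrt{\log n})$ if the antichains have bounded size, with a constant depending on that bound, and infinite otherwise.*
2. *For unions of at most $k$ intervals, $k\le\sqrt n$, they are $\Theta(kn\log n)$ with universal constants. The lower bound holds even if $q$ is known to be uniform on $[0,1)$.*
3. *For halfspaces in $\mathbb R^d$, $2\le d\le\sqrt n$, they are $\Theta(dn\log n)$ with universal constants.*

We make two remarks. The first concerns the error. (Acharya et al., 2013) raised the question of what happens when the genie is held to the same error $\delta$ as the test. On the hardest pairs with $N^*\le n$, the genie then needs $\Theta(n\kappa)$ samples. In the two middle cases of Theorem 3, the overhead is therefore of order $1+\sqrt{(\log n)/\kappa}$ and $1+(\log n)/\kappa$. It is bounded exactly when $\delta$ is polynomially small in $n$.

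The second concerns scope. The theorem takes the worst case over $q$, and a particular $q$ may be easier. For constraints that are not determined by level sets, such as convexity, the upper bounds apply through the family of level sets but need not be tight.

## 2 RELATED WORKS

Competitive closeness testing was introduced in (Acharya et al., 2011, 2012) for unstructured distributions, against a genie who does not know the labels of the symbols. The closest work to ours is (Acharya et al., 2013), which treats half-lines, a known uniform $q$, and constant error. Our test $t_T$ extends their dyadic $\chi^2$ statistic, and Theorem 18 adapts their lower-bound construction. (Wei et al., 2019) studied tests against convex cones in Gaussian noise, and obtained the analogous square-root logarithm for the monotone cone.

Structured alternatives have also been studied under $\ell_1$-type separation, for example in (Diakonikolas et al., 2015) and (Bun et al., 2026). Such results do not determine the competitive cost, because $\ell_1$ distance determines $N^*$ only up to a square.

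Several works use the VC dimension of likelihood-ratio level sets. (Baraud and Birgé, 2016), building on (Baraud, 2016), bound the squared Hellinger risk of density estimation with a cubed logarithm. (Compton and Li, 2026) obtain Hellinger estimators by combining variance-sensitive VC bounds with a reverse data processing inequality, see (Pensia et al., 2024). Applied to our problem, that route pays one logarithm for keeping a single level set and another for searching over it. (Shi et al., 2026) use a VC condition to test trade-off functions. Our tests use level sets at all scales jointly, which is needed to reach either of the two middle rates.

The star number was introduced for active learning by (Hanneke and Yang, 2015). We use the version centered at the empty set, and the first claim of Lemma 11 is a form of their bound on the disagreement coefficient. The Ramsey argument of Lemma 17 is known, see (Li et al., 2022). The second-moment method is standard (Ingster and Suslina, 2003), and the priors in Theorem 19 follow (Paninski, 2008) and (Addario-Berry et al., 2010). The encoding in Lemma 9 is in the spirit of sample compression (Littlestone and Warmuth, 1986).

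## 3 PRELIMINARIES

The letter $C$ denotes a universal constant that may change from line to line. For vectors $\|\cdot\|$ is the Euclidean norm. For matrices it is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $z\in\mathbb R^N$ and $A\subseteq[N]$, let $z(A)=\sum_{i\in A}z_i$.

### 3.1 The genie

Let
$$\mu\stackrel{\rm def}{=}\frac{p+q}2,\qquad \eta\stackrel{\rm def}{=}\frac{p-q}{p+q},\qquad \Delta\stackrel{\rm def}{=}\int\eta^2\,d\mu .$$
The following relation is standard.

**Lemma 5.** *If $\Delta\ge6/n$, then $N^*(p,q)\le n$. If $N^*(p,q)\le n$, then $\Delta\ge1/(18n)$.*

*Proof.* The variable $\eta(X)$ has mean $\Delta$ under $p$, mean $-\Delta$ under $q$, and variance at most $2\Delta$ under both. By Chebyshev's inequality, the sign of $\sum_{i\le n}\eta(X_i)$ errs with probability at most $2/(n\Delta)$.

Conversely, $\int\sqrt{pq}=\int\sqrt{1-\eta^2}\,d\mu\ge1-\Delta$. The squared total variation distance between the $n$-fold products is therefore at most $1-(1-\Delta)^{2n}\le2n\Delta$. It is at least $1/9$ if the genie succeeds. □

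### 3.2 From samples to signs

Draw independent fair signs $\sigma_1,\dots,\sigma_N$. Let $X_i$ be the $i$th sample of $p$ if $\sigma_i=1$, and the $i$th sample of $q$ otherwise. The $X_i$ are independent with law $\mu$. Given the $X_i$, the signs are independent with means
$$\theta_i\stackrel{\rm def}{=}\eta(X_i).$$
In particular they are fair if $p=q$. Our tests use only $\sigma$ and the family
$$\mathcal F\stackrel{\rm def}{=}\big\{\{i:X_i\in A\}:A\in\bar{\mathcal A}\big\}.$$
As usual, we assume that $\mathcal F$ is a measurable function of the sample. This holds for countable $\mathcal A$ and in all our examples. The stars of $\mathcal F$ have size at most $s$. By Sauer's lemma its VC dimension is at most $2V+1\le3V$.

Call $\phi\in[0,\infty)^N$ *layered* if $\{i:\phi_i>a\}\in\mathcal F$ for every $a\ge0$. Let $\theta^+$ and $\theta^-$ be the positive and negative parts of $\theta$.

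**Lemma 6.** *Let $(p,q)$ be $\mathcal A$-shaped with $N^*(p,q)\le n$. With probability at least $1-e^{-N/(144n)}$, both $\theta^+$ and $\theta^-$ are layered, and one of them has squared norm at least $N/(72n)$.*

*Proof.* The function $\eta$ is an increasing function of $p/q$. So almost surely $\{i:\theta_i>a\}\in\mathcal F$ for all rational $a$. Since $\theta$ has finitely many entries and $\mathcal F$ is closed under complements, both parts are layered.

The variables $\theta_i^2\in[0,1]$ are independent with mean $\Delta$. By the Chernoff bound, $\|\theta\|^2\ge N\Delta/2$ except with probability $e^{-N\Delta/8}$. Now apply Lemma 5. □

### 3.3 Chains

Let $L=\lceil\log_2N\rceil+1$. In Sections 3 and 4, the index $j$ ranges over $0,\dots,L-1$.

**Lemma 7.** *Suppose each $e_j\in\{-1,0,1\}^N$ has at most $\beta2^j$ nonzero entries. Then for every $\alpha\in\mathbb R^L$,*
$$\Big\|\sum_j\alpha_j2^{-j/2}e_j\Big\|^2\le6\beta\|\alpha\|^2 .$$

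*Proof.* The $(j,j')$ entry of the Gram matrix of the vectors $2^{-j/2}e_j$ is at most $\beta2^{-|j-j'|/2}$ in absolute value. Its absolute row sums, and hence its norm, are at most $6\beta$. □

A *chain* is a sequence $(A_j)$ of members of $\mathcal F$ whose nonempty terms increase under inclusion and satisfy $2^{j-1}<|A_j|\le2^j$. Define
$$W(z)\stackrel{\rm def}{=}\max_{\text{chains}}\ \sum_j2^{-j}z(A_j)^2 .$$

**Lemma 8.** *If $\phi$ is layered, then $\langle\phi,z\rangle^2\le2\|\phi\|^2W(z)$ for every $z\in\mathbb R^N$.*

*Proof.* Let $E_a=\{i:\phi_i>a\}$. Let $I_j$ be the interval of those $a\ge0$ with $2^{j-1}<|E_a|\le2^j$, and let $\ell_j$ be its length. Among the sets $E_a$ with $a\in I_j$, let $A_j$ maximize $|z(E_a)|$. Put $A_j=\emptyset$ if $I_j$ is empty. Then $(A_j)$ is a chain, and
$$|\langle\phi,z\rangle|=\Big|\int_0^\infty z(E_a)\,da\Big|\le\sum_j\ell_j|z(A_j)|\le\Big(W(z)\sum_j2^j\ell_j^2\Big)^{1/2}.$$
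Finally, $\|\phi\|^2=\int_0^\infty2a|E_a|\,da\ge\sum_j2^{j-1}\ell_j^2$. □

### 3.4 Standard bounds

We use the following published results. Here $\mathcal N(\epsilon)$ denotes a covering number.

**(F1) Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). There is a universal $C_0\ge1$ with the following property. Let $\lambda$ be a distribution on $[N]$ and $0<\epsilon\le1/2$. Draw at least $C_0V\epsilon^{-1}\log(1/\epsilon)$ independent points from $\lambda$. With probability at least $1/2$, every $A\in\mathcal F$ that contains all the points has $\lambda(A)\ge1-\epsilon$.

**(F2) Covers** (Haussler, 1995). If $\lambda$ is a measure on $[N]$ of mass at most one, then in the pseudometric $\lambda(A\triangle B)^{1/2}$ the family $\mathcal F$ has $\log\mathcal N(\epsilon)\le CV\log(2/\epsilon)$ for $\epsilon\le1$.

**(F3) Chaining** (Vershynin, 2018, Section 8.1; van der Vaart and Wellner, 1996, Section 2.2). Let $\mathcal Z\subset\mathbb R^N$ contain $0$ and lie in the ball of radius $R$ about it. For fair signs $\sigma$ and $y\ge1$, with probability at least $1-e^{-y}$,
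$$\sup_{z\in\mathcal Z}\langle z,\sigma\rangle\le C\int_0^R\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+CR\sqrt y .$$
If a finite process $(T_b)$ satisfies $P(|T_b-T_{b'}|>y\rho(b,b'))\le2e^{-y}$ for all $y>0$, where $\rho$ is a pseudometric of diameter at most $R$, then for any $b_0$,
$$E\max_b|T_b-T_{b_0}|\le C\int_0^R\log\big(2\mathcal N(\epsilon)\big)\,d\epsilon .$$

**(F4) Hanson–Wright** (Vershynin, 2018, Section 6.2). Let $\xi$ have independent centered entries with $|\xi_i|\le2$, and let $M$ have zero diagonal. With probability at least $1-2e^{-y}$,
$$|\xi^\top M\xi|\le C\big(\sqrt y\,\|M\|_F+y\|M\|\big).$$

**(F5) Maxima of quadratic forms** (Talagrand, 1996; Boucheron et al., 2003). Let $\sigma$ be fair signs, and let $Z=\max_M|\sigma^\top M\sigma|$ over finitely many symmetric matrices with zero diagonal. For $y\ge1$, with probability at least $1-e^{-y}$,
$$Z\le EZ+C\sqrt{y\,E\max_M\|M\sigma\|^2}+Cy\max_M\|M\| .$$

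## 4 UPPER BOUND

### 4.1 Tests

We use two statistics. The first is $W(\sigma)$, which searches for a chain along which the signs are unbalanced. The second replaces the search at scale $j$ by the single set
$$U_j\stackrel{\rm def}{=}\bigcup\{A\in\mathcal F:|A|\le2^j\}.$$
Positive and negative biases could cancel inside $U_j$. We therefore intersect with a guess $B$ for the region where the bias is positive, using the same guess at all scales:
$$T_B(\sigma)\stackrel{\rm def}{=}\sum_j\frac{\sigma(B\cap U_j)^2-|B\cap U_j|}{2^j},\qquad T(\sigma)\stackrel{\rm def}{=}\max_{B\in\mathcal F}T_B(\sigma).$$

> **Test $t_S$**, for $S\in\{W,T\}$
>
> **Input:** $N$ samples from each of $p$ and $q$, and an error level $\delta$
>
> **Output:** `same` or `diff`
>
> 1. Form $\sigma$ and $\mathcal F$ as in Section 3.2.
> 2. For this $\mathcal F$, let $\tau_S$ be the least number that $S$ exceeds with probability at most $\delta$ under fair signs.
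> 3. Return `diff` if $S(\sigma)>\tau_S$, and `same` otherwise.

Both tests err with probability at most $\delta$ whenever $p=q$, and neither uses $n$. Given the list $\mathcal F$, both statistics can be computed in time polynomial in $N$ and $|\mathcal F|$, since $W$ is the weight of a heaviest path in an acyclic graph on $\mathcal F$. The thresholds may be replaced by the upper bounds that we derive next.

### 4.2 Bounds on the thresholds

In this subsection $\mathcal F$ is fixed and the signs are fair. Choosing the $L$ sets of a chain separately would cost about $VL^2$ bits. We show that nesting reduces this to about $VL$ bits, if the sets are needed only approximately. Define the distance between two chains as $\max_j2^{-j}|A_j\triangle A'_j|$.

**Lemma 9.** *Let $u\ge2$ be an integer. A collection of chains with pairwise distances greater than $2/u^2$ has size at most $\exp(CVLu\log^2u)$.*

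*Proof.* Let $r=\lceil4C_0Vu\log u\rceil$ and $K=ur$. Then (F1) applies to $r$ points with $\epsilon=1/(u+2)$, and to $K$ points with $\epsilon=1/u^2$.

*Profiles.* If $A_j$ is nonempty, round $|A_j|$ up to the nearest number $b_j$ of the form $2^{j-1}(1+i/K)$ with $i\in[K]$. Then $b_j\le(1+1/K)|A_j|$. If $A_j$ is empty, let $b_j=0$. There are at most $(K+1)^L$ profiles $(b_j)$. The zero profile has only one chain. Fix any other profile, and let $J=\{j:b_j>0\}$.

*Each chain has many fingerprints.* A *fingerprint* of a chain is a sequence $(y_j)_{j\in J}$ of lists $y_j\in A_j^K$ such that every $A\in\mathcal F$ containing the entries of $y_j$ satisfies $|A_j\setminus A|\le|A_j|/u^2$. By (F1), each chain with our profile has at least
$$\prod_{j\in J}\frac{|A_j|^K}2\ge\prod_{j\in J}\frac{b_j^K}{2e}\tag{1}$$
fingerprints. If two chains share a fingerprint, then $|A_j\setminus A_j'|$ and $|A_j'\setminus A_j|$ are both at most $2^j/u^2$ for every $j$. Hence distinct chains of the collection with this profile share none.

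*There are few fingerprints in total.* For each $j\in J$, and each $Y\subseteq[N]$ that lies in some member of $\mathcal F$ of size at most $b_j$, fix one such member $D_j(Y)$.

We encode a fingerprint using a buffer, which is an ordered list of $2r$ entries. Initially it holds $2r$ copies of the first entry of the first list. For $j\in J$ in increasing order, do the following.

1. Append $y_j$ to the buffer. The resulting list has $(u+2)r$ entries. They all lie in $A_j$, because the chain is nested.
2. Apply (F1) to the empirical distribution of this list. It gives at most $r$ positions, whose entries form a set $Y$, such that every member of $\mathcal F$ containing $Y$ misses at most $r$ positions. Since $Y\subseteq A_j$, the set $D_j(Y)$ is defined.
3. Keep exactly $2r$ positions as the new buffer, including those that give $Y$ and those missed by $D_j(Y)$. The $K$ discarded entries lie in $D_j(Y)$.
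4. Record which positions were kept, which of these give $Y$, and the rank of each discarded entry within $D_j(Y)$.

The number of possible records in round $j$ is at most
$$\binom{(u+2)r}{2r}2^{2r}b_j^K\le\big(e(u+2)\big)^{2r}b_j^K .$$
The record and the new buffer determine $Y$, then $D_j(Y)$, and then the old buffer and $y_j$. So the fingerprint can be decoded backwards from the records and the final buffer. The number of fingerprints of all chains with our profile is thus at most
$$N^{2r}\prod_{j\in J}\big(e(u+2)\big)^{2r}b_j^K.\tag{2}$$

Dividing (2) by (1) cancels the factors $b_j^K$. Summing over profiles, the collection has size at most
$$(K+1)^LN^{2r}(2e)^L\big(e(u+2)\big)^{2rL}\le\exp(CLr\log u).\qquad\square$$

**Lemma 10.** *If $V<\infty$, then $\tau_W\le C(VL+\kappa)$. If $\mathcal A$ is finite, then also $\tau_W\le4|\mathcal A|\log(4|\mathcal A|/\delta)$.*

*Proof.* Let $\mathcal Z$ consist of the vectors $\sum_j\alpha_j2^{-j/2}1_{A_j}$, where $(A_j)$ is a chain and $\|\alpha\|\le1$. Then $\sqrt{W(\sigma)}=\sup_{z\in\mathcal Z}\langle z,\sigma\rangle$. By Lemma 7, $\mathcal Z$ lies in the ball of radius $\sqrt6$.

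Take a maximal collection of chains as in Lemma 9, and a $(1/u)$-net of the unit ball of $\mathbb R^L$ of size at most $(3u)^L$. By Lemma 7, replacing the chain by its nearest representative moves a vector by at most $\sqrt{12}/u$. Replacing $\alpha$ moves it by at most $\sqrt6/u$. Hence for every integer $u\ge2$,
$$\log\mathcal N(6/u)\le CVLu\log^2u .$$
The function $\epsilon^{-1/2}\log(12/\epsilon)$ is integrable at zero, so (F3) gives the first claim.

For the second, $W(\sigma)\le\sum_{\emptyset\ne A\in\mathcal F}\sigma(A)^2/|A|$ and $|\mathcal F|\le2|\mathcal A|$. By Hoeffding's inequality, all terms are at most $2\log(2|\mathcal F|/\delta)$ with probability at least $1-\delta$. □

We turn to $T$, and assume $s<\infty$. Let $G_B$ be the $N\times L$ matrix with columns $2^{-j/2}1_{B\cap U_j}$. Let $M_B=G_BG_B^\top$, and let $M_B^\circ$ be $M_B$ with its diagonal set to zero. Then $T_B=\sigma^\top M_B^\circ\sigma$. Define a measure on $[N]$ by
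$$\nu(E)\stackrel{\rm def}{=}\sum_j2^{-j}|E\cap U_j| .$$

**Lemma 11.** *We have $|U_j|\le s2^j$ and $\nu([N])\le sL$. For all $B,B'\in\mathcal F$,*
$$\|M_B\|,\ \|M_B^\circ\|\le6s,\qquad\operatorname{tr}M_B\le sL,\qquad\|M^\circ_B\|_F^2\le6s^2L,$$
$$\|M_B^\circ-M_{B'}^\circ\|_F^2\le24s\,\nu(B\triangle B').$$

*Proof.* Write $U_j$ as a union of as few members of $\mathcal F$ of size at most $2^j$ as possible. Each of them has a point that lies in no other. These points and sets form a star, so there are at most $s$ sets. This proves the first two claims, and $\operatorname{tr}M_B=\nu(B)\le sL$.

Lemma 7 gives $\|M_B\|=\|G_B\|^2\le6s$. The matrix $M_B^\circ$ is a difference of two positive semidefinite matrices of norm at most $6s$, so its norm is at most $6s$. Also $\|M_B^\circ\|_F^2\le\|M_B\|_F^2\le\|M_B\|\operatorname{tr}M_B$. The last claim follows from
$$M_B-M_{B'}=G_B(G_B-G_{B'})^\top+(G_B-G_{B'})G_{B'}^\top$$
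and $\|G_B-G_{B'}\|_F^2=\nu(B\triangle B')$. □

A union bound over $B$ would lose the factor $\sqrt L$ that we are trying to gain. The next lemma shows that the maximum over $B$ costs only a factor $V$.

**Lemma 12.** *If $s<\infty$, then $\tau_T\le Cs\big(V\sqrt L+\sqrt{\kappa L}+\kappa\big)$.*

*Proof.* Let $Z=\max_B|T_B|$. By (F4) and Lemma 11, the process $(T_B)$ satisfies the hypothesis of the second part of (F3) with
$$\rho(B,B')=Cs\sqrt L\,\Big(\frac{\nu(B\triangle B')}{sL}\Big)^{1/2}.$$
The measure $\nu/(sL)$ has mass at most one, and $T_\emptyset=0$. By (F2) and (F3),
$$EZ\le Cs\sqrt L\int_0^1V\log(2/\epsilon)\,d\epsilon\le CsV\sqrt L .$$
Next, since $\sigma^\top M_B\sigma=T_B+\operatorname{tr}M_B$,
$$\|M_B^\circ\sigma\|^2\le2\|M_B\sigma\|^2+2\sum_i(M_B)_{ii}^2\le12s\big(\sigma^\top M_B\sigma+\operatorname{tr}M_B\big)\le12s(Z+2sL).$$
By (F5), with probability at least $1-\delta$,
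$$Z\le EZ+C\sqrt{\kappa s(EZ+sL)}+Cs\kappa\le C\big(EZ+s\sqrt{\kappa L}+s\kappa\big).\qquad\square$$

### 4.3 Proof of competitiveness

Let $n\ge2$, and let $(p,q)$ be $\mathcal A$-shaped with $N^*(p,q)\le n$. The sample sizes below satisfy $N\ge Cn\kappa$ with $C$ large, so the event in Lemma 6 fails with probability at most $\delta/2$. We condition on points $X_i$ for which it holds. Both statistics are unchanged when $\sigma$ is negated, so we may assume that
$$\phi\stackrel{\rm def}{=}\theta^+\ \text{ is layered and }\ \|\phi\|^2\ge\frac N{72n}.\tag{3}$$
It remains to show that the test returns `diff` with conditional probability at least $1-\delta/2$.

**Theorem 13.** *If $V<\infty$, then*
$$N_{\mathcal A}(n,\delta)\le Cn\big(V\log(Vn)+\kappa\big).$$
*If $\mathcal A$ is finite, then $N_{\mathcal A}(n,\delta)\le Cn|\mathcal A|(\log|\mathcal A|+\kappa)$. Both bounds are achieved by $t_W$.*

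*Proof.* The mean of $\langle\phi,\sigma\rangle$ is $\|\phi\|^2$. By Hoeffding's inequality, $\langle\phi,\sigma\rangle\ge\|\phi\|^2/2$ except with probability $e^{-\|\phi\|^2/8}\le\delta/2$. In that case Lemma 8 and (3) give
$$W(\sigma)\ge\frac{\|\phi\|^2}8\ge\frac N{576n}.$$
By Lemma 10, this exceeds $\tau_W$ at the stated sample sizes if their constants are large enough. For the first bound, the dependence of $L$ on $\kappa$ is absorbed by $V\log\kappa\le V\log V+\kappa$. □

**Theorem 14.** *If $s<\infty$, then $t_T$ achieves*
$$N_{\mathcal A}(n,\delta)\le Cns\Big(V\sqrt{\log(sn)}+\sqrt{\kappa\log(sn)}+\kappa\Big).$$

*Proof.* Let $B=\{i:\theta_i>0\}\in\mathcal F$ and $M=M_B$. Put
$$Q\stackrel{\rm def}{=}\phi^\top M\phi=\sum_j2^{-j}\phi(U_j)^2 .$$
Every chain has $A_j\subseteq U_j$, and $\phi\ge0$, so $W(\phi)\le Q$. Lemma 8 with $z=\phi$ now gives
$$Q\ge\frac{\|\phi\|^2}2\ge\frac N{144n}.$$
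Write $\sigma=\theta+\xi$. The rows and columns of $M$ outside $B$ vanish, so
$$T_B=Q-\sum_iM_{ii}\phi_i^2+2\langle M^\circ\phi,\xi\rangle+\xi^\top M^\circ\xi .$$
Since $\phi_i\le1$ and $|U_j|\le s2^j$, the diagonal term satisfies
$$\sum_iM_{ii}\phi_i^2\le\sum_j2^{-j}\min\big(s2^j,\|\phi\|^2\big)\le\sqrt s\,\|\phi\|\sum_j2^{-j/2}\le5\sqrt{sQ}.$$
All entries of $M$ and $\phi$ are nonnegative, so $\|M^\circ\phi\|^2\le\|M\phi\|^2\le6sQ$. Apply Hoeffding's inequality to the linear term, and (F4) with Lemma 11 to the quadratic term. With probability at least $1-\delta/2$,
$$T\ge T_B\ge Q-C\sqrt{s\kappa Q}-Cs\big(\sqrt{\kappa L}+\kappa\big)\ge\frac Q2-Cs\big(\sqrt{\kappa L}+\kappa\big).$$
By Lemma 12, this exceeds $\tau_T$ once $N/n\ge Cs(V\sqrt L+\sqrt{\kappa L}+\kappa)$. The stated sample size, with a large enough constant, satisfies this inequality. Here we use $V\le s$, together with $\sqrt{\kappa\log\kappa}\le\kappa$ and $V\sqrt{\log\kappa}\le V\sqrt{\log V}+V+\kappa$. □

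## 5 LOWER BOUND

In this section $q$ is known to the test, and $n$ exceeds a large universal constant. Inner products and norms of functions are taken in $L^2(q)$. Call $g$ *admissible* if
$$|g|\le1,\qquad\int g\,dq=0,\qquad\|g\|^2\ge\frac{36}n,$$
and the pair $((1+g)q,q)$ is $\mathcal A$-shaped.

**Lemma 15.** *Let $g$ and $g'$ be independent draws from a distribution on finitely many admissible functions. If $N=N^{\rm id}_{\mathcal A}(n,\delta)$ is finite, then*
$$E\exp\big(N\langle g,g'\rangle\big)\ge e^{\kappa/4}.$$

*Proof.* For $p=(1+g)q$ we have $\Delta=\int\frac{g^2}{2(2+g)}\,dq\ge\frac6n$, so $N^*(p,q)\le n$ by Lemma 5. Let $\Lambda=E_g\prod_{i\le N}(1+g(X_i))$. Let $\psi$ be the probability, given the samples, that a successful test returns `diff`. By Cauchy–Schwarz,
$$(1-\delta)^2\le(E_q\psi\Lambda)^2\le\delta\,E_q\Lambda^2=\delta\,E\big(1+\langle g,g'\rangle\big)^N\le\delta\,Ee^{N\langle g,g'\rangle}.$$
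For $\delta\le1/3$ we have $(1-\delta)^2/\delta\ge\frac49e^\kappa\ge e^{\kappa/4}$. □

In the proofs below, $N$ denotes $N^{\rm id}_{\mathcal A}(n,\delta)$, which we may assume to be finite.

**Theorem 16.** *For every $\mathcal A$, $N^{\rm id}_{\mathcal A}(n,\delta)\ge n\kappa/144$.*

*Proof.* Take $A\in\mathcal A$ with points $x_1\in A$ and $x_2\notin A$. Let $q$ be uniform on these points, and let $g(x_1)=-g(x_2)=6/\sqrt n$. Lemma 15 gives $36N/n\ge\kappa/4$. □

A *ladder* is a finite sequence of distinct points on which $\mathcal A$ cuts out every initial segment.

**Lemma 17.** *If $\mathcal A$ is infinite and $s<\infty$, then there are ladders of every length.*

*Proof.* Let $\mathcal A_0=\mathcal A$. Given an infinite family $\mathcal A_{i-1}$, choose a point $x_i$ that lies in some but not all of its members. This splits the family into two parts. Let $\mathcal A_i$ be an infinite part, and choose $A_i$ from the other. The points $x_i$ are distinct, and there are bits $c_i$ with
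$$1_{A_i}(x_i)=1-c_i,\qquad1_{A_j}(x_i)=c_i\quad\text{for }j>i .$$
By Ramsey's theorem, pass to an infinite subsequence on which $c_i=c$, and $1_{A_j}(x_i)=c'$ for all $j<i$.

If $c'=c$, then the sets $A_j$ or their complements form arbitrarily large stars, which is excluded. So $c'=1-c$, and $1_{A_j}(x_i)=c$ exactly when $i<j$. Any finite initial run of the points is then a ladder, in the given order if $c=1$ and in reverse order if $c=0$. □

**Theorem 18.** *If there are ladders of every length, then $N^{\rm id}_{\mathcal A}(n,\delta)=\Omega(n\sqrt{\kappa\log n})$, with a universal constant.*

*Proof.* Let $h=\lfloor\frac14\log_2n\rfloor$. If $\kappa>h$, the claim follows from Theorem 16. Otherwise let $k=\lfloor\sqrt{h/\kappa}\rfloor\ge1$ and $m=\lfloor h/k\rfloor$. Then
$$m\ge\tfrac12\sqrt{h\kappa},\qquad m/k\le4\kappa .$$
Take a ladder $x_1,\dots,x_{h+1}$. Let $q$ be supported on it and give $\{x_1,\dots,x_j\}$ mass $\pi_j=4^{j-h-1}$. For $1\le j\le h$, define
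$$f_j\stackrel{\rm def}{=}\frac{1_{\{x_1,\dots,x_j\}}-\pi_j}{\sqrt{\pi_j}} .$$
These functions have mean zero, and $\langle f_i,f_j\rangle=2^{i-j}(1-\pi_j)$ for $i\le j$.

Split $\{1,\dots,mk\}$ into $m$ blocks of length $k$. Let $R$ contain one uniform index from each block, chosen independently. Put
$$g=a\sum_{j\in R}f_j,\qquad a=\sqrt{\frac{48}{nm}} .$$
The inner products are nonnegative, so $\|g\|^2\ge\frac34a^2m=36/n$. Also $|g|\le a2^{h+1}\le14n^{-1/4}\le1$. Since $g$ is nonincreasing along the ladder, its level sets are initial segments. Hence $g$ is admissible.

Suppose that $\lambda\stackrel{\rm def}{=}Na^2\le1/100$. Fix the index set $R'$ of $g'$, and let $w_i=\sum_{j\in R'}2^{-|i-j|}$. Then $w_i\le3$, $\sum_iw_i\le3m$, and $N\langle g,g'\rangle\le\lambda\sum_{i\in R}w_i$. Using $e^t\le1+2t$ on $[0,1]$,
$$E_R\,e^{N\langle g,g'\rangle}\le\prod_{\text{blocks }I}\Big(1+\frac{2\lambda}k\sum_{i\in I}w_i\Big)\le e^{6\lambda m/k}\le e^{0.24\kappa}.$$
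This contradicts Lemma 15. Therefore $N>nm/4800$. □

Given $k$ disjoint groups of points, a *transversal* is a set with exactly one point from each group.

**Theorem 19.** *Let $2\le m\le n/72$. Suppose there are $k$ disjoint groups of $m$ points on whose union $\mathcal A$ cuts out every transversal, or cuts out the complement of every transversal. Then*
$$N^{\rm id}_{\mathcal A}(n,\delta)\ge km\log\frac m{4k}.$$
*If $m=2$, then also $N^{\rm id}_{\mathcal A}(n,\delta)\ge\sqrt{2k}$.*

*Proof.* Let $q$ be uniform on the $km$ points, and let $R$ be a uniform transversal. Take $g=1_R-1/m$ in the first case, and its negative in the second. Then $\|g\|^2\ge1/(2m)\ge36/n$, so $g$ is admissible.

Let $\lambda=N/(km)$. We have $N\langle g,g'\rangle=\lambda(|R\cap R'|-k/m)$, and $|R\cap R'|$ is binomial with parameters $k$ and $1/m$. By Lemma 15,
$$\frac14\le\log Ee^{N\langle g,g'\rangle}\le\frac km\big(e^\lambda-1-\lambda\big).$$
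So $e^\lambda\ge m/(4k)$, which is the first claim.

Now let $m=2$. If $\lambda\ge1$, then $N\ge2k$. Otherwise $e^\lambda-1-\lambda\le\lambda^2$, so $\lambda^2\ge1/(2k)$ and $N=2k\lambda\ge\sqrt{2k}$. □

*Proof of Theorem 3.* Recall that $N^{\rm id}_{\mathcal A}\le N_{\mathcal A}$ and $V\le s$. The upper bounds are Theorems 13 and 14. Theorem 16 gives the term $n\kappa$ of the lower bound in every case.

If $\mathcal A$ is infinite and $s<\infty$, apply Lemma 17 and Theorem 18.

If $s=\infty$, let $m=\lfloor n/72\rfloor$ and take a star of size $2m$. At least $m$ of its sets are members of $\mathcal A$, or at least $m$ are complements of members. Theorem 19 with $k=1$, applied to the corresponding points, gives $\Omega(n\log n)$.

If $V=\infty$, Theorem 19 applies with $m=2$ and every $k$, so no finite sample size suffices. □

*Proof of Corollary 4.* Half-lines form an infinite family with $s=2$. An infinite partial order has infinitely many up-sets. In any star, the points whose sets are up-sets form an antichain, and so do those whose sets are down-sets. So $s<\infty$ if antichains have bounded size. Up-sets cut out every subset of an antichain, so $V=\infty$ otherwise. Part 1 now follows from Theorem 3.

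In parts 2 and 3 the VC dimensions are $2k$ and $d+1$, and Theorem 13 gives the upper bounds. Unions of $k$ intervals cut out any $k$ points from a finite subset of $\mathbb R$. Halfspaces do the same on the curve $(t,t^2,\dots,t^d)$ with $k=\lfloor d/2\rfloor$, through the inequality $\prod_{i\le k}(t-t_i)^2\le0$. Theorem 19 with $m=\lfloor n/72\rfloor$ gives the lower bounds.

Finally, in part 2 replace the $km$ points by consecutive intervals of length $1/(km)$. This makes $q$ uniform on $[0,1)$, keeps every $g$ admissible, and changes no inner product. □
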